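# Compact Linear Programs: Derandomized Isolation and a Deterministic Quasi-NC Reduction from Search to Weighted-Decision

Claude

*Autonomous unpublished manuscript*

## Abstract

The Isolation Lemma gives a randomized parallel reduction from finding a member of a set family to deciding whether some member has weight at least a given target. Ghosh and Gurjar asked how generally this reduction can be made deterministic or pseudo-deterministic. We show that a small linear program suffices, even if the algorithm never sees it.

Let the family live on $m$ elements, and suppose its convex hull has extension complexity at most $M\ge m$. We construct weights that isolate a member with probability at least $1/2$, use $\mathrm{polylog}(M)$ random bits, and are bounded by $m^{1+\gamma}\mathrm{polylog}(M)$ for any fixed $\gamma>0$. We also find a member deterministically from the weighted-decision oracle, in $\mathrm{polylog}(M)$ parallel time with $M^{O(\log\log M)}$ processors. With $M=\mathrm{poly}(m)$, the same constructions work for common bases of two arbitrary matroids and for perfect matchings.

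Some hypothesis is necessary. In the oracle model, a pseudo-deterministic reduction with polynomially many queries needs $\Omega(m/\log m)$ rounds, already for common bases of three matroids.

**Keywords and phrases** Isolation Lemma, Extension Complexity, Matroid Intersection, Parallel Complexity, Pseudo-determinism

## 1 Introduction

A sequential algorithm can usually turn a decision procedure into a search procedure by fixing one element at a time. A parallel algorithm has to fix many elements at once, and all its choices must belong to one solution. This paper asks when that coordination is possible without randomness.

Let $\mathcal B\subseteq\{0,1\}^m$ be a nonempty family of subsets of $E=[m]$, where $m\ge2$. We consider two problems.

- **Search:** output a member of $\mathcal B$.
- **Weighted-decision:** given small nonnegative integer weights $w$ and a target $W$, is there an $x\in\mathcal B$ with $\langle w,x\rangle\ge W$?

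### Reductions from search to weighted-decision

A weight assignment is *isolating* if exactly one member of $\mathcal B$ has maximum weight. Given such an assignment, one round of parallel queries reveals that member. Mulmuley, Vazirani and Vazirani [24] showed that independent random weights from $[2m]$ are isolating with probability at least $1/2$, for every family.

Reductions with a canonical output have been found one problem at a time: for bipartite matching [16], general matching [1], and matroid intersection [14, 15]. Each computes a description of a face of the relevant polytope. The reduction of Ghosh and Gurjar [14] is *pseudo-deterministic*, meaning that on each input it returns one fixed solution with probability at least $2/3$. They ask for the most general setting in which deterministic or pseudo-deterministic reductions exist.

### Compact linear programs

Write $P=\mathrm{conv}(\mathcal B)$. Its *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities describing a polyhedron that projects linearly onto $P$. Equations and auxiliary variables are free, and coefficients may be arbitrary real numbers.

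The extension complexity is polynomial for every integral polytope with polynomially many facets, and for polytopes arising from a broad class of dynamic programs [23]. It is $m^{O(\log m)}$ for stable sets in perfect graphs [30].

### Our contributions

Our first result derandomizes the Isolation Lemma in terms of this one parameter.

▶ **Theorem 1.** *Fix $\gamma\in(0,1]$. For $M\ge m$ and $\varepsilon\in(0,1]$, there is a generator that maps $\mathrm{polylog}(M/\varepsilon)$ random bits to nonnegative integer weights bounded by $(m/\varepsilon)^{1+\gamma}\,\mathrm{polylog}(M/\varepsilon)$. For every nonempty family with $\mathrm{xc}(P)\le M$, these weights are isolating with probability at least $1-\varepsilon$. The generator does not depend on the family, and runs in $\mathrm{polylog}(M/\varepsilon)$ time on $\mathrm{poly}(M/\varepsilon)$ processors.*

The exponents of the logarithms depend on $\gamma$. Trying all seeds gives a deterministic reduction with $2^{\mathrm{polylog}(M)}$ queries. By letting the oracle guide the choice of weights, we make this number almost polynomial.

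▶ **Theorem 2.** *There is a deterministic algorithm which, given $m$, a bound $M\ge m$, and the weighted-decision oracle of a nonempty family with $\mathrm{xc}(P)\le M$, finds a member of the family. It takes $\mathrm{polylog}(M)$ parallel time and uses $M^{O(\log\log M)}$ processors and queries. Its query weights are at most $m^3\,\mathrm{polylog}(M)$.*

*If $M=m^{O(1)}$, then for every fixed $\gamma>0$ there is also a version that takes $O(m^\gamma)$ time, with polynomially many processors and queries and polynomially bounded weights.*

The linear program appears only in the analysis. It need not be known or efficiently constructible.

### Matroid intersection and matching

Matroid polytopes and perfect matching polytopes can have exponential extension complexity [26, 27]. However, our analysis uses the linear program only through one inequality, which can be proved in these cases too.

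▶ **Theorem 3.** *The conclusions of Theorems 1 and 2 hold, with the same generator and algorithm, for the common bases of any two matroids (with $M=m$) and for the perfect matchings of any graph with $m$ edges (with $M=O(m^3)$), whenever these families are nonempty.*

Thus one algorithm covers the settings of [16, 1, 14] without being told which problem it is solving. Their dedicated reductions use fewer queries, namely polynomially many. For matroid intersection, Theorem 3 replaces the $m^{O(\log m)}$ weights of Gurjar and Thierauf [19] by nearly linear ones, at the price of a longer polylogarithmic seed.

### Arbitrary families

No such reduction works for all families. Call a yes/no query about $\mathcal B$ *monotone* if adding members to $\mathcal B$ cannot turn yes into no. Weighted-decision queries are monotone, whatever the size of the weights.

▶ **Theorem 4.** *Let $X\subseteq\{0,1\}^m$. Suppose an algorithm pseudo-deterministically finds a member of every nonempty $\mathcal B\subseteq X$, accessing $\mathcal B$ only through $r$ rounds of at most $q$ monotone queries each. Then $(q+1)^r\ge 2|X|/3$.*

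*In particular, $\Omega(m/\log(q+1))$ rounds are needed to find a common base of three matroids pseudo-deterministically from weighted-decision and independence queries.*

A family with at most $M$ members has extension complexity at most $M$. So for $m\le M\le2^m$, the best possible value of $r\log(q+1)$ on the class $\mathrm{xc}(P)\le M$ lies between $\log M-1$ and $\mathrm{polylog}(M)$.

### Discussion

Theorem 2 falls short of NC by a factor $\log\log M$ in the exponent. This factor comes only from an explicit sample space satisfying a weak Chernoff bound (Lemma 8). A sample space of polynomial size with the same guarantee, constructible in NC, would give an NC reduction for $M=m^{O(1)}$.

We leave open whether the results extend to semidefinite formulations, or to all polytopes with totally unimodular faces. Also, Theorem 4 is an oracle lower bound, and does not settle the question for explicitly given NP-hard problems.

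## 2 Previous works

### Isolation with few random bits

Chari, Rohatgi and Srinivasan [6] isolate in any family using $O(\log|\mathcal B|+\log m)$ random bits. Theorem 1 replaces $|\mathcal B|$ by $\mathrm{xc}(P)$, which can be exponentially smaller, at a polynomial cost in seed length.

Fenner, Gurjar and Thierauf [12] obtained polylogarithmic seed length for bipartite matching. Their method was extended to matroid intersection [19], general matching [28], and polytopes with totally unimodular faces [20]. It descends through nested faces, eliminating short cycles or short lattice vectors at each step. It needs a bound on the number of such vectors, and it produces quasi-polynomial weights. Both [28] and [20] ask which further polytopes admit derandomized isolation. Our argument does not count short vectors, and our algorithm does not compute faces.

Bipartite matching was recently placed in NC by algebraic methods [7]. For general NP relations, search reduces to weighted-decision in catalytic logspace [2], but that reduction gives no polylogarithmic bound on parallel time.

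### Ideas used in the proofs

Bounds on the low-degree Fourier coefficients of slack functions are a known tool for extension complexity lower bounds [5, 11]. Bounded independence has recently been used for such lower bounds as well [31]. We use a first-level bound of this kind to construct an affine decision rule, in the sense of robust optimization [4]. Building a generator from many small pseudorandom steps is reminiscent of [8].

For matroids, we use Frank's weight splitting [13], an argument of Razborov on submodular measures [25], and randomly shifted grids as in [21]. For matchings, we use the compact description of the constraints tight at one perfect matching, due to Ventura and Eisenbrand [29]. Our sample space is a variant of the iterated hashing construction of Gopalan, Kane and Meka [18].

Black-box witness finding was studied in [22], and deterministic round lower bounds for recovering an element of a set appear in [3]. The device of repeatedly deleting the canonical output, used for Theorem 4, appears in pseudo-deterministic streaming [17].

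## 3 Proof techniques

Let $h(w)=\max_{x\in\mathcal B}\langle w,x\rangle$. This function is convex and satisfies $|h(w)-h(w')|\le m\|w-w'\|_\infty$. For small nonnegative integer weights, one round of queries evaluates it.

If $w$ is not isolating, a random step from $w$ increases $h$ in expectation. Along a walk of $\ell$ steps these gains add up, although the displacement in any fixed direction is only about $\sqrt\ell$. If the total gain is bounded by the gain of a single step of roughly that length, then the average gain per step must have become small. Repeating this at decreasing scales removes all ties. The main task is to justify the comparison for walks that use little randomness.

Logarithms are to base 2. We use an integer parameter $n\ge\max(M,n_0)$, where $n_0$ is a sufficiently large absolute constant, and put $\delta=n^{-16}$. The symbol $\odot$ denotes the coordinatewise product.

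Let $\kappa\ge1$. A finitely supported random vector $y$ is *$\kappa$-concentrated* if $y$ and $-y$ have the same distribution, $\|y\|_2\le n$ always, and
$$\Pr\big[\,|\langle y,z\rangle|>\kappa\|z\|_2\,\big]\le\delta\qquad\text{for every fixed } z.$$
A *$\kappa$-test* is a $\kappa$-concentrated vector $u$ with entries $\pm1$ and $\mathbb E[uu^{\mathsf T}]=I$. Deleting coordinates of a test, or multiplying it by a fixed sign vector, gives another test.

▶ **Lemma 5.** *If $y$ is $\kappa$-concentrated and $s$ is a real function with $|s(y)|\le\beta$ always, then $\|\mathbb E[s(y)y]\|_2\le\kappa\,\mathbb E|s(y)|+\delta n\beta$.*

**Proof.** For a unit vector $z$, split $\mathbb E[s(y)\langle y,z\rangle]$ according to whether $|\langle y,z\rangle|\le\kappa$. The two parts are at most $\kappa\,\mathbb E|s(y)|$ and $\delta n\beta$. ◀

▶ **Definition 6.** *Let $M\ge m$. The family $\mathcal B$ is* $M$-tame *if the following holds for all $n\ge\max(M,n_0)$ and $\kappa\ge 1$. For every $\kappa$-concentrated $y$ and $\kappa$-test $u$ in $\mathbb R^m$, every $w\in\mathbb R^m$, every $\sigma>0$, and every $R\ge\kappa^2\log^4n$,*
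$$\mathbb E\,h(w+\sigma y/R)\ \le\ \mathbb E\,h(w+\sigma u)+n^{-8}(\|w\|_\infty+\sigma).\tag{1}$$

The function $t\mapsto\mathbb E\,h(w+ty)$ is even and convex, so it is nondecreasing for $t\ge0$. It therefore suffices to prove (1) for one positive value $R\le\kappa^2\log^4 n$.

▶ **Theorem 7.** *The conclusions of Theorems 1 and 2 hold for every nonempty $M$-tame family.*

We prove this next, and then verify tameness in Sections 3.2 and 3.3. We need the following sample space, constructed in Section 3.4.

▶ **Lemma 8.** *For every integer $j\ge1$ there is a $\kappa$-test in dimension $n^2$ with $\kappa= n^{2^{1-j}}\log^{O(1)}n$. It is computed from $O(j\log n)$ random bits in $\mathrm{polylog}(n)$ time on $\mathrm{poly}(n)$ processors.*

### 3.1 Proof of Theorem 7

**Parameters.** Take $n\ge M/\varepsilon$, the test of Lemma 8, and a constant integer $\alpha\ge1$. The values of $j$ and $\alpha$ are chosen at the end. Let $R$ be the least power of two that is at least $\kappa^2\log^4n$, and set
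$$K=R^\alpha,\qquad \ell=(RK)^2,\qquad \rho=R^2K.$$
Our choices will ensure $\ell\le n$. Let $T$ be the least integer with $K^T\ge4m/\varepsilon$. Put
$$\sigma_t=\rho^{T-t}\quad(0\le t\le T),\qquad C=2\ell\rho^{T-1}\le2\ell(4m/\varepsilon)^{1+2/\alpha}.$$

Let $U$ be the multiset obtained from the first $m$ coordinates of the test, over all seeds. Let $G$ be obtained in the same way from the first $\ell m$ coordinates. We write its members as $g=(g_1,\dots,g_\ell)$ with $g_i\in\{\pm1\}^m$. Both multisets have size $n^{O(j)}$.

**The potential.** For $w\in\mathbb R^m$, $\xi\in\{\pm1\}^m$ and $\sigma>0$, define
$$\Phi(w,\xi,\sigma)=\frac{\mathbb E_{u\in U}\,h(w+\sigma\,\xi\odot u)-h(w)}{\sigma}.$$
Convexity and the Lipschitz bound give $0\le\Phi\le m$. Moreover,
$$w\text{ is not isolating}\quad\Longrightarrow\quad\Phi(w,\xi,\sigma)\ge\tfrac12.\tag{2}$$
Indeed, let $x\ne x'$ both maximize $w$, and put $d=x-x'$ and $u'=\xi\odot u$. Since $\mathbb Eu'=0$,
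$$\Phi\ \ge\ \mathbb E\max(\langle u',x\rangle,\langle u',x'\rangle)=\tfrac12\mathbb E|\langle u',d\rangle|\ \ge\ \frac{\mathbb E\langle u',d\rangle^2}{2\|d\|_1}=\frac{\|d\|_2^2}{2\|d\|_1}=\tfrac12.$$

**The walk.** We start from $w=C\mathbf 1$ and $\xi=\mathbf 1$, and run $T$ phases. Suppose phase $t$ starts from $(w,\xi)$. For $b_1,\dots,b_\ell\in U$ and $0\le i\le \ell$, define
$$w_i(g)=w+\sigma_t\sum_{k\le i}g_k\odot b_k,\qquad H_i=\mathbb E_{g\in G}\,h(w_i(g)).$$
The phase chooses $b_1,\dots,b_\ell$, an index $i\in[\ell]$ and a member $g\in G$, and moves to $(w_{i-1}(g),g_i)$. The generator makes all these choices uniformly and independently. The deterministic algorithm makes them as follows.

**Algorithm 1** Finding a member of a tame family.

**Input:** $m$ and $M$. The parameters are as above, with $\varepsilon=1$.
**Output:** A member of $\mathcal B$.
**Assumption:** Oracle access to weighted-decision for a nonempty $M$-tame family $\mathcal B$.

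```
1: w ← C·1 and ξ ← 1.
2: for t ← 1 to T do
3:    for i ← 1 to ℓ do
4:       For all g ∈ G and b ∈ U in parallel, evaluate h at
            w_{i−1}(g) and at w_{i−1}(g) + σ_t (g_i ⊙ b).
5:       Let b_i be the first b ∈ U that maximizes H_i.
6:    end for
7:    Take the first pair (i, g) that minimizes Φ(w_{i−1}(g), g_i, σ_t).
8:    (w, ξ) ← (w_{i−1}(g), g_i).
9: end for
10: return {e ∈ E : h(w + 1_e) > h(w)}.
```

In total, each coordinate moves by at most $\sum_{t\ge1}\ell\sigma_t\le C$. All weights along the walk are therefore integers in $[0,2C]$. Since $\sigma_0\le C$ and $C\le 2n(4n)^3$, we always have $\|w\|_\infty+\sigma_{t-1}\le3C\le n^5$.

**Analysis of a phase.** Fix any $b_1,\dots,b_\ell$, and let $y=\ell^{-1/2}\sum_kg_k\odot b_k$ for a random $g\in G$. The form $\langle y,z\rangle$ is a linear form in $g$ whose coefficient vector has norm $\|z\|_2$. Also, $y$ is symmetric and $\|y\|_2\le\sqrt{\ell m}\le n$. Hence $y$ is $\kappa$-concentrated *for every choice of the $b_k$*. This is what allows the algorithm to choose them adaptively.

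We have $w_\ell(g)=w+\sigma_{t-1}y/R$. Applying (1) with the test $\xi\odot u$ gives
$$H_\ell-H_0\le\sigma_{t-1}\Phi(w,\xi,\sigma_{t-1})+n^{-3}.\tag{3}$$
On the other hand, for fixed $b_1,\dots,b_{i-1}$, the definitions give
$$\mathbb E_{b_i\in U}H_i-H_{i-1}=\sigma_t\,\mathbb E_{g\in G}\,\Phi(w_{i-1}(g),g_i,\sigma_t).\tag{4}$$

Let $\Phi_t$ be the potential at scale $\sigma_t$ after phase $t$. In Algorithm 1, the chosen $H_i$ is at least its average over $b_i$. Summing (4) over $i$ shows that the minimum in line 7 is at most $(H_\ell-H_0)/(\ell\sigma_t)$. By (3) and $\rho/\ell=1/K$,
$$\Phi_t\le\Phi_{t-1}/K+n^{-3}.$$
For the generator, summing (4) shows that the expectation of $\Phi_t$, given the earlier phases, equals $\mathbb E[H_\ell-H_0]/(\ell\sigma_t)$. So the same inequality holds in conditional expectation. In both cases,
$$\mathbb E\,\Phi_T\le m/K^T+2n^{-3}<\varepsilon/2.$$

By (2) and Markov's inequality, the final weights of the generator are isolating with probability at least $1-\varepsilon$. The final weights of Algorithm 1 are isolating because $\Phi_T<1/2$. They are integers, so line 10 returns the unique maximizer.

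**Complexity.** We take $n=O(M/\varepsilon)$, increased to a large enough constant if necessary to ensure $\ell\le n$.

- For Theorem 1, take $j=\lceil\log\log n\rceil$ and $\alpha=\lceil2/\gamma\rceil$. Then $\kappa$ and $\ell$ are polylogarithmic in $n$. The seed has $O(T\ell j\log n)$ bits, and the weights are at most $2C$.
- For the first part of Theorem 2, take the same $j$ and $\alpha=1$. There are $T\ell+1$ rounds, each with $n^{O(j)}$ queries. Between rounds, the algorithm only adds and compares integers.
- For the second part, take $\alpha=1$ and a constant $j\ge5$. Then $\ell\le n^{16\cdot2^{-j}}\log^{O(1)}n$. As $n=m^{O(1)}$, the running time is $O(m^\gamma)$ for large enough $j$. ◀

### 3.2 Proof of Theorems 1 and 2

We prove tameness under a weaker hypothesis than $\mathrm{xc}(P)\le M$. Say that $P$ has *local formulations of size $M$* if for every $c\in P$ there are a polyhedron $Q$ with at most $M$ inequalities and a linear map $\pi$ such that
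$$P\subseteq\pi(Q)\qquad\text{and}\qquad\tfrac12(c+x)\in P\ \text{ for all }x\in\pi(Q).$$
An extended formulation has this property for every $c$. Theorems 1 and 2 therefore follow from Theorem 7 and the next lemma.

▶ **Lemma 9.** *If $P$ has local formulations of size $M\ge m$, then $\mathcal B$ is $M$-tame.*

**Proof.** We prove (1) with $R=2\kappa^2$. Put $L=\|w\|_\infty+\sigma$. Let $x(y)\in\mathcal B$ maximize $w+\sigma y/R$, and let $c=\mathbb E\,x(y)$. Define an affine function of $u$ by
$$p(u)=\mathbb E_y\Big[\Big(1+\frac{\langle y,u\rangle}{R}\Big)x(y)\Big].$$
Since $\mathbb Eu=0$ and $\mathbb E[uu^{\mathsf T}]=I$,
$$\mathbb E_u\langle w+\sigma u,p(u)\rangle=\langle w,c\rangle+\frac\sigma R\,\mathbb E_y\langle y,x(y)\rangle=\mathbb E_y\,h(w+\sigma y/R).\tag{5}$$
It remains to show that $p(u)$ is usually very close to $P$.

Take $Q$ and $\pi$ for the point $c$, and fix a lift $z(x)\in Q$ of each $x\in\mathcal B$. All points below are affine combinations of these lifts. They automatically satisfy the equations of $Q$ and any inequality that is tight at every lift.

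Scale each remaining inequality so that its slack $s_i$ has maximum $1$ over the lifts. For each $i$ choose a lift attaining this maximum, and let $z^\circ$ be the average of the chosen lifts. (If no inequality remains, take any lift.) Then $s_i(z^\circ)\ge1/n$ for all $i$. With $\eta=\delta n^2$, set
$$\zeta(u)=\mathbb E_y\Big[\Big(1+\frac{\langle y,u\rangle}{\kappa^2}\Big)z(x(y))\Big],\qquad\zeta'(u)=(1-\eta)\zeta(u)+\eta z^\circ.$$
These are affine combinations of lifts because $\mathbb Ey=0$.

Write $\mu_i=\mathbb E\,s_i(z(x(y)))$ and $v_i=\mathbb E[s_i(z(x(y)))\,y]$. The slacks of lifts lie in $[0,1]$, so Lemma 5 gives $\|v_i\|_2\le\kappa\mu_i+\delta n$. Except with probability $n\delta$ over $u$, we have $|\langle v_i,u\rangle|\le\kappa\|v_i\|_2$ for all $i$. In that case,
$$s_i(\zeta(u))=\mu_i+\langle v_i,u\rangle/\kappa^2\ge-\delta n,\qquad s_i(\zeta'(u))\ge-\delta n+\eta/n=0.$$
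Thus $\zeta'(u)\in Q$, and $\frac12(c+\pi\zeta'(u))\in P$.

Now $p(u)=\frac12(c+\pi\zeta(u))$ and $\|\pi\zeta(u)\|_\infty\le1+n^2$. So for these $u$, the point $p(u)$ is within $\eta n^2=\delta n^4$ of $P$ in the maximum norm. For every other $u$, it is within $n^2$ of $c$. As $\|w+\sigma u\|_1\le nL$,
$$\mathbb E\,h(w+\sigma u)\ge\mathbb E\langle w+\sigma u,p(u)\rangle-nL(\delta n^4+\delta n^3).$$
Together with (5), this proves (1). ◀

### 3.3 Proof of Theorem 3

By Theorem 7, it suffices to prove tameness for the two kinds of families.

#### Perfect matchings

We give local formulations of size $O(m^3)$ and apply Lemma 9. By Edmonds' theorem [9], $P$ is defined by $x\ge0$, the degree equations, and $x(\partial S)\ge1$ for every odd vertex set $S$. Here $\partial S$ is the set of edges leaving $S$.

Write $c\in P$ as a convex combination of at most $m+1$ perfect matchings. For each such matching $N$ and each edge $st\in N$, contract the other edges of $N$. Require that the contracted graph carry a unit $s$–$t$ flow under capacities $x$, which takes at most $2m$ inequalities. Let $Q$ consist of these constraints, nonnegativity and the degree equations, and let $\pi$ project onto $x$.

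Every $s$–$t$ cut in one of the contracted graphs is an odd cut of the original graph. The max-flow min-cut theorem therefore gives $P\subseteq\pi(Q)$.

Now let $x\in\pi(Q)$ and let $S$ be odd. If one of the chosen matchings crosses $S$ exactly once, a flow constraint gives $x(\partial S)\ge1$. Otherwise each of them crosses $S$ at least three times, so $c(\partial S)\ge3$. In either case $\frac12(c+x)$ satisfies the constraint for $S$. Hence $\frac12(c+x)\in P$.

#### One matroid

For matroid intersection we work with dual solutions, which lets us treat the two matroids separately. The first ingredient is Razborov's argument [25].

▶ **Lemma 10.** *Let $\lambda$ be a nonnegative submodular function on $E$ with $\lambda(\emptyset)=0$ and $\lambda(S)=\lambda(\overline S)$. If $X$ belongs to the Boolean algebra generated by $S_1,\dots,S_k$, then $\lambda(X)\le2\sum_i\lambda(S_i)$.*

**Proof.** Let $\mathcal A_i$ be the algebra generated by $S_1,\dots,S_i$, and let $\mu_i$ be the average of $\lambda$ over $\mathcal A_i$. Then $\mu_0=0$.

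Take independent uniform $Y,Z\in\mathcal A_{i-1}$ and write $S=S_i$. Both $(Y\cap S)\cup(Z\cap\overline S)$ and $(Y\cup S)\cap(Z\cup\overline S)$ are uniform in $\mathcal A_i$. Their values sum to at most
$$\lambda(Y\cap S)+\lambda(Z\cap\overline S)+\lambda(Y\cup S)+\lambda(Z\cup\overline S)\le\lambda(Y)+\lambda(Z)+2\lambda(S).$$
Hence $\mu_i\le\mu_{i-1}+\lambda(S_i)$.

Finally, take $Y$ uniform in $\mathcal A_k$ and let $Z=Y\triangle X$, which is also uniform. By symmetry and submodularity,
$$\lambda(X)\le\lambda(Y\cap\overline Z)+\lambda(Y\cup\overline Z)\le\lambda(Y)+\lambda(Z).$$
Taking expectations gives $\lambda(X)\le2\mu_k$. ◀

Fix a matroid on $E$ and a base $x_0$. Let $f(v)$ be the maximum of $\langle v,x-x_0\rangle$ over all bases $x$. This function is convex, positively homogeneous, $m$-Lipschitz in the maximum norm, and unchanged by adding multiples of $\mathbf 1$. By the greedy algorithm, it is linear on the cone of vectors sorted in any given order. Put $\nu=\lceil2\log m\rceil$.

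▶ **Lemma 11.** *Let $q_1,\dots,q_t\in\mathbb Z^m$ have sum $q$. Let $\psi\in[0,1]^m$ satisfy $\psi(e)=\psi(e')$ whenever $q_k(e)=q_k(e')$ for all $k$. Then*
$$\tfrac12\big(f(q+\psi/\nu)+f(q-\psi/\nu)\big)\le\sum_kf(q_k).$$

**Proof.** The bases of maximum $q$-weight are the bases of a matroid, say with rank function $r$. Let $\omega(v)$ be the difference between the largest and smallest $v$-weight of such a base. The function
$$\lambda(S)=\omega(\mathbf 1_S)=r(S)+r(\overline S)-r(E)$$
satisfies the hypotheses of Lemma 10. Applying the greedy algorithm to $v$ and $-v$ gives
$$\omega(v)=\int_{\mathbb R}\lambda(\{e:v(e)>\theta\})\,d\theta.\tag{6}$$

Let $\Gamma=\sum_kf(q_k)-f(q)$. For a base $x$ of maximum $q$-weight, the numbers $f(q_k)-\langle q_k,x-x_0\rangle$ are nonnegative and sum to $\Gamma$. Therefore every partial sum $q_I=\sum_{k\in I}q_k$ has $\omega(q_I)\le\Gamma$.

If some $q_k$ distinguishes $e$ from $e'$, then $q_I$ does so for at least half of all sets $I$. There are fewer than $m^2$ pairs, so some $\nu$ partial sums together distinguish all such pairs. Each level set of $\psi$ then lies in the algebra generated by the level sets of these partial sums.

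The partial sums are integral. By (6), the $\lambda$-values of their level sets total at most $\nu\Gamma$. Lemma 10 and (6) now give $\omega(\psi)\le2\nu\Gamma$.

Sorting by the integral vector $q$ and breaking ties by $\pm\psi$ also sorts $q\pm\psi/\nu$. So each of these two vectors is maximized by a base of maximum $q$-weight, and
$$f(q+\psi/\nu)+f(q-\psi/\nu)=2f(q)+\omega(\psi)/\nu\le2f(q)+2\Gamma.\qquad◀$$

We pass from integral to real vectors by rounding at logarithmically many scales. Put $J=\lceil15\log n\rceil$ and $D=41\nu J\log n$. For $n\ge n_0$ we have $D\le\log^4n$.

▶ **Lemma 12.** *Let $a$ be a finitely supported random vector with mean $\bar a$ and $\|a\|_\infty\le\beta$, where $\beta>0$. Put $d(e,e')=\mathbb E|a(e)-a(e')|$. If $|\phi(e)-\phi(e')|\le d(e,e')+n^{-14}\beta$ for all $e,e'$, then*
$$\tfrac12\big(f(\bar a+\phi/D)+f(\bar a-\phi/D)\big)\le\mathbb Ef(a)+n^{-12}\beta.$$

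**Proof.** Let $v_1,\dots,v_t$ be the values of $a$, each multiplied by its probability. Then
$$\bar a=\sum_k v_k,\qquad\mathbb Ef(a)=\sum_kf(v_k),\qquad d(e,e')=\sum_k|v_k(e)-v_k(e')|.$$
Shift $\phi$ so that its minimum is $0$. Then $0\le\phi\le3\beta$.

Let $\Delta_i=2^in^{-14}\beta$, so that $\Delta_J\ge3\beta$. Choose $\theta_1,\dots,\theta_t$ independently and uniformly from $[0,\Delta_J)$. For $0\le i<J$, round coordinatewise:
$$q_{i,k}=\lfloor(v_k+\theta_k\mathbf 1)/\Delta_i\rfloor.$$
The expectation of $\Delta_iq_{i,k}$ differs from $v_k$ by a multiple of $\mathbf 1$. Every order that sorts $v_k$ also sorts $q_{i,k}$. Hence
$$\mathbb E_\theta f(\Delta_iq_{i,k})=f(v_k).\tag{7}$$

Put $e$ and $e'$ in the same *level-$i$ cell* if $q_{i,k}(e)=q_{i,k}(e')$ for all $k$. Let level $J$ have the single cell $E$. These partitions are nested. For $i<J$, the probability that $e$ and $e'$ share a level-$i$ cell is
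$$\prod_k\max\big(0,\,1-|v_k(e)-v_k(e')|/\Delta_i\big)\le\exp(-d(e,e')/\Delta_i).$$
Call $\theta$ *good* if, for all $i<J$, every level-$i$ cell has $d$-diameter at most $20\Delta_i\log n$. By a union bound, $\theta$ is good except with probability $n^{-17}$.

Let $\phi_i(e)$ be the minimum of $\phi$ on the level-$i$ cell of $e$, so that $\phi_J=0$. For $i<J$, put $\psi_i=\phi_i-\phi_{i+1}$ if $\theta$ is good, and $\psi_i=0$ otherwise. Then $\psi_i$ is constant on level-$i$ cells, and $0\le\psi_i\le41\Delta_i\log n$. Lemma 11 and homogeneity give
$$\frac12\sum_{\pm}f\Big(\Delta_i\sum_kq_{i,k}\pm\frac{\psi_i}{41\nu\log n}\Big)\le\sum_kf(\Delta_iq_{i,k}).$$

Average over $\theta$ and over $0\le i<J$. Write $\tilde\phi=\mathbb E_\theta\sum_i\psi_i$. Convexity and (7) yield
$$\tfrac12\big(f(\bar a+\tilde\phi/D)+f(\bar a-\tilde\phi/D)\big)\le\mathbb Ef(a).$$
For good $\theta$ we have $\sum_i\psi_i=\phi_0$, so
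$$\|\phi-\tilde\phi\|_\infty\le21\Delta_0\log n+3\beta n^{-17}\le n^{-13}\beta.$$
The Lipschitz bound on $f$ finishes the proof. ◀

Adding a linear function to $f$ changes both sides of Lemma 12 equally. So the lemma also holds when $f(v)$ is simply the maximum $v$-weight of a base.

#### Two matroids

Let $\mathcal B$ be the nonempty family of common bases of two matroids. Let $h_i(v)$ be the maximum $v$-weight of a base of the $i$-th matroid. The weight splitting theorem [10, 13] states that
$$h(v)=\min\{h_1(a_1)+h_2(a_2):a_1+a_2=v\}.\tag{8}$$

If $\|v\|_\infty\le L$, some optimal splitting has $\|a_1\|_\infty,\|a_2\|_\infty\le3mL$. To see this, suppose two consecutive sorted values of $a_1$ differ by $\Delta>2L$, and let $S$ be the set of elements above this gap. All entries of $a_2$ on $S$ are then smaller than all its entries off $S$.

For $\tau\le\Delta-2L$, the splitting $(a_1-\tau\mathbf 1_S,\,a_2+\tau\mathbf 1_S)$ preserves both sorting orders. Its cost is affine in $\tau$ and minimal at the interior point $\tau=0$, so it is constant. We can thus shrink every gap to at most $2L$. Since the matroids have equal rank, we can also shift $a_1$ to have minimum $0$. This gives the stated bound.

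We now prove (1) with $R=\kappa^2D$. Put $L=\|w\|_\infty+\sigma$ and $\beta=3mL$. For each $u$, choose such an optimal splitting $a_1(u)+a_2(u)=w+\sigma u$. Define
$$\bar a_i=\mathbb E\,a_i(u),\qquad\Lambda_i=\mathbb E[a_i(u)u^{\mathsf T}].$$
Then $\bar a_1+\bar a_2=w$ and $\Lambda_1+\Lambda_2=\sigma I$. By (8),
$$h(w+\sigma y/R)\le\sum_{i=1}^2h_i(\bar a_i+\Lambda_iy/R).\tag{9}$$

Fix $i$. By Lemma 5, applied to $u$, rows $e$ and $e'$ of $\Lambda_i$ are at Euclidean distance at most
$$\kappa\,\mathbb E|a_i(u)(e)-a_i(u)(e')|+2\delta n\beta.$$
So, except with probability $n^2\delta$ over $y$, the vector $\phi=\Lambda_iy/\kappa^2$ satisfies the hypothesis of Lemma 12 for $a=a_i(u)$. For the exceptional $y$ we still have $\|\phi\|_\infty\le n^2\beta$, and hence
$$h_i(\bar a_i\pm\phi/D)\le h_i(\bar a_i)+n^3\beta\le\mathbb E\,h_i(a_i(u))+n^3\beta.$$
Since $y$ is symmetric, the two cases together give
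$$\mathbb E_y\,h_i(\bar a_i+\Lambda_iy/R)\le\mathbb E_u\,h_i(a_i(u))+2n^{-11}\beta.$$

Sum over $i$, and use (9) and the optimality of the splittings. The total error is at most $12n^{-10}L\le n^{-8}L$. Thus $\mathcal B$ is $m$-tame, which completes the proof of Theorem 3. ◀

### 3.4 Proof of Lemma 8

Let $N_0$ be the least number of the form $2^{2^r}$ that is at least $n^2$. Then $N_0\le n^4$. Put $N_i=\sqrt{N_{i-1}}$, and let $t_i$ be the least even integer with $N_i^{t_i/8}\ge n^{17}$.

We perform stages $i=1,2,\dots$ as long as $i\le j$ and $N_i\ge N^*:=(276\log n)^{16}$. In each stage, $t_i\le138\log n$, and so $N_i\ge(2t_i)^{16}$. If $k$ stages are performed, then
$$k\le\log\log n+2,\qquad\sqrt{N_k}\le\max\big(n^{2^{1-j}},N^*\big).$$

Stage $i$ assigns to each $e\in[N_{i-1}]$ a bucket $B_i(e)\in[N_i]$ and a sign $\chi_i(e)$. The pairs $(B_i(e),\chi_i(e))$ are uniform and $2t_i$-wise independent. A random polynomial of degree less than $2t_i$ over the field with $N_{i-1}$ elements provides them, using $O(\log n)$ bits. The stages are independent.

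Define linear maps by
$$(A_iz)_b=\sum_{e:B_i(e)=b}\chi_i(e)z_e.$$
They do not increase the $\ell_1$-norm. Let $u^{\mathsf T}=\mathbf 1^{\mathsf T}A_k\cdots A_1$. Each entry of $u$ is a product of $k$ signs, and can be computed within the stated bounds.

**Claim.** For a fixed unit vector $z$, except with probability $2n^{-17}$, we can write $A_iz=z'+z''$ with $\|z'\|_2\le3$ and $\|z''\|_1\le t_i$.

To prove this, drop the subscript $i$. Call $e$ *heavy* if $|z_e|>N^{-1/8}$. There are at most $N^{1/4}$ heavy indices. Say that a heavy index *collides* if it shares a bucket with a smaller heavy index.

If $t$ indices collide, some $t$ pairs of heavy indices form a forest and each pair shares a bucket. This has probability at most $N^{t/2}N^{-t}\le n^{-17}$. Otherwise, let $z''$ be the image of the colliding coordinates. The other heavy coordinates lie in distinct buckets, so their image has Euclidean norm at most $1$.

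Let $\hat z$ be the non-heavy part of $z$, and put
$$Y=\|A\hat z\|_2^2-\|\hat z\|_2^2=\sum_{e\ne e'}[B(e)=B(e')]\,\chi(e)\chi(e')\hat z_e\hat z_{e'}.$$
Expand $\mathbb EY^t$, and group the terms by the equality pattern of their $2t$ indices. There are at most $(2t)^{2t}$ patterns. A pattern contributes only if every index occurs an even number of times.

Consider such a pattern with $v\le t$ distinct indices. Its pairs form a graph with at most $v/2$ components, so all required bucket equalities hold with probability at most $N^{-v/2}$. The products of coordinates of $\hat z$ sum to at most $N^{-(t-v)/4}$. Hence
$$\mathbb EY^t\le(2t)^{2t}N^{-t/4}\le N^{-t/8}\le n^{-17}.$$
By Markov's inequality, $\|A\hat z\|_2\le\sqrt2$ except with probability $n^{-17}$. This proves the claim.

Apply the claim at each stage to the part $z'$ left by the previous stage, and set the parts $z''$ aside. For a unit vector $z$, except with probability $2kn^{-17}\le\delta$,
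$$|\langle u,z\rangle|\le3^k\big(\sqrt{N_k}+138\log n\big)\le n^{2^{1-j}}\log^{O(1)}n.$$

Finally, multiply $u_e$ by $(-1)^{\varphi(e)}$, where $\varphi$ is an independent random affine function over $\mathbb F_2$ of the binary expansion of $e$. This preserves the tail bound and makes $u$ symmetric with $\mathbb E[uu^{\mathsf T}]=I$. The first $n^2$ coordinates have Euclidean norm $n$ and form the required test. ◀

### 3.5 Proof of Theorem 4

Let $N=|X|$ and $\mathcal B_1=X$. For $i=1,\dots,N$, let $x_i$ be the canonical output on $\mathcal B_i$, and put $\mathcal B_{i+1}=\mathcal B_i\setminus\{x_i\}$. The outputs $x_i$ are distinct. By averaging, we can fix the random bits so that the algorithm returns $x_i$ on $\mathcal B_i$ for at least $2N/3$ indices $i$.

Along the chain $\mathcal B_1\supset\dots\supset\mathcal B_N$, the answer to a monotone query changes at most once. Given the earlier answers, a round of $q$ queries therefore has at most $q+1$ outcomes on this chain. So the algorithm produces at most $(q+1)^r$ distinct outputs on it, and $(q+1)^r\ge2N/3$.

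For the second statement, let $m=4k$, adding loops for other values of $m$. Let $E$ be the edge set of $k$ disjoint 4-cycles, and let $X$ be the set of its $2^k$ perfect matchings. These are the common bases of two partition matroids. Any two of them share at most $2k-2$ elements.

For any nonempty $\mathcal B\subseteq X$, the $2k$-subsets of $E$ other than those in $X\setminus\mathcal B$ are therefore the bases of a third matroid, a sparse paving matroid. The common bases of the three matroids are exactly $\mathcal B$. Adding members to $\mathcal B$ only adds bases to the third matroid, so weighted-decision queries and independence queries are monotone. Hence $(q+1)^r\ge\frac23\,2^k$. ◀
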